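# A Direct Convergence Proof of Policy Gradient Methods for Discrete-time Static Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods for linear quadratic control must lower the cost while keeping every iterate stabilizing. For discrete-time static output feedback (SOF), Duan, Li, Chen, Zhao, Li, and Zhao proved that an explicit step size achieves both and leads to stationary points at a nearly dimension-free rate. Their proof combines coercivity, compact sublevel sets, a Hessian bound, and a continuation argument within each step. This paper gives a proof that needs none of these. We write the first-order Taylor remainder of the cost exactly, as one Bellman residual, and bound it by a multiple of the cost at the new gain. Solving the resulting scalar inequality gives descent. The guarantees for the vanilla policy gradient, the natural policy gradient, and the Gauss-Newton method follow with the original step sizes and iteration counts. An appendix recovers the local linear convergence result as well.

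**Index Terms:** static output feedback, policy gradient, Bellman residual

## I. Introduction

Many reinforcement learning algorithms improve a parameterized policy by following the gradient of its cost, possibly after preconditioning [1]. The linear quadratic regulator (LQR) is the standard test of what can be proved about them. Fazel *et al.* [2] showed that under state feedback they converge to the optimum at a linear rate, although the problem is not convex. Explicit smoothness constants on sublevel sets were later obtained for the LQR [3] and for Markovian jump systems [4].

Under static output feedback (SOF), the controller sees only a linear function of the state. The stabilizing gains may then form a disconnected set, and one aims for a stationary point. Fatkhullin and Polyak [5] treated continuous time, and Duan *et al.* [6] treated discrete time. The main theorem of the latter work, [6, Theorem 1], gives an explicit constant $L$ such that gradient descent with any step size $\eta\le 1/L$ stays in its initial sublevel set and finds an $\epsilon$-stationary point within $2J(K_0)/(\eta\epsilon^2)$ iterations.

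The difficulty is a circularity. Smoothness is available only inside a sublevel set, yet smoothness is what shows that a step stays there. The usual remedy is to prove coercivity and compactness, compute and bound the Hessian, and then advance along the step by subdivision or by a first-exit argument [4], [6]–[8]. The most concise account we know is [7, Theorem 1], which leaves $L$ unspecified. To obtain the constant of [6], the Hessian calculation must be added to it. A second approach proves smoothness on small balls from perturbation bounds for Lyapunov equations [2], [9]. It was recently applied to SOF in [10], with different constants and a separate restriction on the step length.

This paper removes the circularity by an algebraic argument. Its contributions are as follows.

1. We give an exact formula for the first-order Taylor remainder of the cost $J$. On an explicit ball of stabilizing gains, it yields
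$$|J(K+\Delta)-J(K)-\langle\nabla J(K),\Delta\rangle|\le \frac{L}{2\alpha}\|\Delta\|^2J(K+\Delta)$$
whenever $J(K)\le\alpha$. Here $L$ is the constant of [6], and nothing is assumed about the cost at any gain other than $K$.
2. We solve this inequality for $J(K+\Delta)$. The result is one descent lemma, which proves the main theorem of [6] and its natural gradient and Gauss-Newton versions with unchanged constants.

Several ingredients are known. Each is credited where it appears and is proved here, so no result of [6] is assumed. Theorems 1–4 are numbered as in [6]. The Appendix concerns only the local result, Theorem 2, and is not needed for the other three.

**Notation.** We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\sigma_{\min}(\cdot)$ for the least singular value. Further, $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$, $|x|$ is the Euclidean norm, and $|x|_P=(x^\top Px)^{1/2}$. For symmetric matrices, $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$.

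## II. Problem Statement

The plant and the controller are
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad u_t=-Ky_t,$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{d\times n}$, and $K\in\mathbb R^{m\times d}$. The cost is $J(K)=\mathbb E\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$. Put $X_0=\mathbb E[x_0x_0^\top]$ and
$$\mathcal A_K=A-BKC,\qquad Q_K=Q+C^\top K^\top RKC,\qquad \mathbb K=\{K:\rho(\mathcal A_K)<1\}.$$

**Problem 1 (SOF Policy Optimization).** Minimize
$$J(K)=\mathrm{Tr}(P_KX_0)=\mathrm{Tr}(Q_K\Sigma_K)\tag{1}$$
over $K\in\mathbb K$. Here $P_K=\sum_{j\ge0}(\mathcal A_K^\top)^jQ_K\mathcal A_K^j$ and $\Sigma_K=\sum_{j\ge0}\mathcal A_K^jX_0(\mathcal A_K^\top)^j$, so that
$$P_K=Q_K+\mathcal A_K^\top P_K\mathcal A_K,\qquad \Sigma_K=X_0+\mathcal A_K\Sigma_K\mathcal A_K^\top.\tag{2}$$

**Assumption 1.** The matrices $Q$, $R$, and $X_0$ are positive definite, the rows of $C$ are independent, and $\mathbb K$ is nonempty.

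The controllability and observability assumed in [6] will not be needed. The case called "full rank" in the theorems of [6] is that of a square invertible $C$. In that case Problem 1 is the state-feedback LQR in the variable $KC$. We then write $K^\star$ for its optimal gain and $J_s^\star=J(K^\star)$ for its optimal cost.

For $K\in\mathbb K$, define
$$H_K=R+B^\top P_KB,\qquad E_K=RKC-B^\top P_K\mathcal A_K,\qquad G_K=2E_K\Sigma_KC^\top.$$
Fix a level $\alpha>0$, and let $\mathbb K_\alpha=\{K\in\mathbb K:J(K)\le\alpha\}$. We abbreviate
$$\mu=\sigma_{\min}(X_0),\quad q=\sigma_{\min}(Q),\quad p=\frac{\alpha}{\mu},\quad b=\|B\|\|C\|,\quad h=\|R\|\|C\|^2+pb^2,$$
and set
$$\zeta=\frac{p+h-q}{q},\qquad L=\frac{2\alpha}{q}\,(h+2pb\zeta).\tag{3}$$
These are exactly the constants $\zeta_1$ and $L$ of [6, Lemma 5]. From (1) and (2),
$$\Sigma_K\succeq\mu I,\qquad 0<q\,\mathrm{Tr}(\Sigma_K)\le J(K)\qquad(K\in\mathbb K).\tag{4}$$
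Since $\mu\|P_K\|\le J(K)$, we also have
$$qI\preceq P_K\preceq pI,\qquad \|C\|^2\|H_K\|\le h\qquad(K\in\mathbb K_\alpha).\tag{5}$$

## III. Gradient and Exact Remainder

This section expresses the change in cost between two gains without differentiation. The Bellman residual of a symmetric matrix $V$ under a gain $K'$ is
$$\mathcal R_{K'}(V)=Q_{K'}+\mathcal A_{K'}^\top V\mathcal A_{K'}-V.$$
Given $K\in\mathbb K$ and a step $\Delta\in\mathbb R^{m\times d}$, we write throughout
$$K'=K+\Delta,\quad D=\Delta C,\quad S=D^\top E_K+E_K^\top D,\quad W=\sum_{j\ge0}(\mathcal A_K^\top)^jS\mathcal A_K^j.$$
Both $S$ and $W$ are linear in $\Delta$, and
$$\mathrm{Tr}(WX_0)=\mathrm{Tr}(S\Sigma_K)=\langle G_K,\Delta\rangle.\tag{6}$$
Substituting $K'C=KC+D$ and $\mathcal A_{K'}=\mathcal A_K-BD$, and using (2), gives
$$\mathcal R_{K'}(P_K)=S+D^\top H_KD.\tag{7}$$
This holds whether or not $K'$ is stabilizing.

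**Lemma 1 (Exact Remainder).** If $K,K'\in\mathbb K$, then
$$J(K')-J(K)-\langle G_K,\Delta\rangle=\mathrm{Tr}(T\Sigma_{K'}),$$
where $T=D^\top H_KD+\mathcal A_{K'}^\top W\mathcal A_{K'}-\mathcal A_K^\top W\mathcal A_K$.

*Proof.* By (1) and the equation for $\Sigma_{K'}$ in (2), every symmetric $V$ satisfies
$$J(K')=\mathrm{Tr}(VX_0)+\mathrm{Tr}\big(\mathcal R_{K'}(V)\Sigma_{K'}\big).\tag{8}$$
Take $V=P_K+W$. The first term is $J(K)+\langle G_K,\Delta\rangle$ by (6). The residual equals $T$ by (7) and the relation $W=S+\mathcal A_K^\top W\mathcal A_K$. ∎

Identity (8) is the standard telescoping identity. With $V=P_K$, it is the performance difference lemma of [2], [11]. The purpose of adding $W$ is to cancel the linear term $S$ in the residual.

## IV. Cost Function Properties

We now bound $W$, then the remainder, and then solve for the new cost. The first bound appears in [6, Appendix C], following [3], [4]. Here it is read off from (7).

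**Lemma 2 (First-Order Bound).** If $K\in\mathbb K_\alpha$, then $\pm W\preceq\zeta\|\Delta\|P_K$ and $|\langle G_K,\Delta\rangle|\le\zeta\alpha\|\Delta\|$.

*Proof.* By linearity, assume $\|\Delta\|=1$. The definition of the residual and (5) give $\mathcal R_{K'}(P_K)\succeq Q-P_K\succeq(q-p)I$. Hence, by (7),
$$-S\preceq(p+h-q)I\preceq\zeta Q_K.$$
Replacing $\Delta$ by $-\Delta$ gives the same bound for $S$. Comparing the series for $W$ and $P_K$ proves the first claim, and (6) gives the second. ∎

In the next lemma, the old value matrix certifies that the new gain is stabilizing. This Lyapunov argument is known; see Talebi and Mesbahi [12, Lemma IV.1]. The same estimate also controls $T$.

**Lemma 3 (Stability and Remainder Bound).** If $K\in\mathbb K_\alpha$ and $4pb\|\Delta\|\le q$, then $K'\in\mathbb K$ and
$$|J(K')-J(K)-\langle G_K,\Delta\rangle|\le\frac{L}{2\alpha}\|\Delta\|^2J(K').\tag{9}$$

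*Proof.* Write $P=P_K$ and $\delta=\|\Delta\|$. For a unit vector $x$, let $v=\mathcal A_Kx$ and $w=\mathcal A_{K'}x$. By (2) and (5),
$$|v|_P^2\le|x|_P^2-q\le p,\qquad |w-v|_P\le\sqrt p\,b\delta.$$
Since $pb\delta\le q/4$ and $q\le p$, the triangle inequality gives
$$|w|_P^2\le|v|_P^2+2pb\delta+pb^2\delta^2\le|x|_P^2-q+\frac q2+\frac q{16}<|x|_P^2\le p.$$
Thus $\mathcal A_{K'}$ is a strict contraction in the norm $|\cdot|_P$, and $K'\in\mathbb K$.

Next, $x^\top Tx=(Dx)^\top H_K(Dx)+(w-v)^\top W(w+v)$. Lemma 2 says that $\|P^{-1/2}WP^{-1/2}\|\le\zeta\delta$, so
$$|x^\top Tx|\le h\delta^2+\zeta\delta\,|w-v|_P\,|w+v|_P\le(h+2pb\zeta)\delta^2=\frac{qL}{2\alpha}\delta^2.$$
Now (9) follows from Lemma 1 and $q\,\mathrm{Tr}(\Sigma_{K'})\le J(K')$. ∎

As $\Delta\to0$, inequality (9) shows first that $J(K')$ stays bounded, and then that the remainder is $O(\|\Delta\|^2)$. The level $\alpha$ is arbitrary, so $J$ is differentiable on $\mathbb K$ with $\nabla J(K)=G_K$.

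**Lemma 4 (Descent).** Let $K\in\mathbb K_\alpha$, and suppose that
$$L\|\Delta\|^2\le g:=-\langle\nabla J(K),\Delta\rangle.\tag{10}$$
Then the segment $[K,K']$ lies in $\mathbb K_\alpha$, and $J(K')\le J(K)-g/2$.

*Proof.* Lemma 2 and (10) give $\|\Delta\|\le\zeta\alpha/L$. By (3), $L\ge4\alpha pb\zeta/q$, so $4pb\|\Delta\|\le q$. Lemma 3 therefore shows that $K'\in\mathbb K$ and
$$J(K')\le J(K)-g+\frac{g}{2\alpha}J(K').\tag{11}$$
If $g=\alpha$, this gives $J(K')\le0$, contrary to (4). For $0\le t\le1$, the step $t\Delta$ also satisfies (10), with $tg$ in place of $g$. Taking $t=\alpha/g$ therefore rules out $g>\alpha$ too. Hence $0\le g<\alpha$, and (11) yields
$$J(K')\le\alpha\,\frac{\alpha-g}{\alpha-g/2}\le\alpha.$$
Inserting this into the right side of (11) gives $J(K')\le J(K)-g/2$. Applying the result to each $t\Delta$ places the whole segment in $\mathbb K_\alpha$. ∎

For the fully observed case, we also use the gradient domination argument of [2].

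**Lemma 5 (Gradient Domination).** If $C$ is invertible and $K\in\mathbb K$, then
$$\frac{J(K)-J_s^\star}{\|\Sigma_{K^\star}\|}\le\mathrm{Tr}(E_K^\top H_K^{-1}E_K)\le\frac{\|E_K\|_F^2}{\sigma_{\min}(R)}.$$

*Proof.* Completing the square in (7) gives
$$\mathcal R_{K'}(P_K)=(H_KD+E_K)^\top H_K^{-1}(H_KD+E_K)-E_K^\top H_K^{-1}E_K\succeq-E_K^\top H_K^{-1}E_K.$$
The first inequality follows from (8) with $K'=K^\star$ and $V=P_K$. The second follows from $H_K\succeq R$. ∎

**Remark 1.** A Hessian bound controls the Taylor remainder only if the cost is already controlled along the entire step. This is why the earlier proofs need coercivity and continuation. In (9), the only unknown is the number $J(K')$, and it enters linearly. Lemmas 1–4 thus replace the gradient and Hessian formulas, coercivity, compactness, and the Hessian bound [6, Lemmas 1–5], together with the subdivision argument in the proof of [6, Theorem 1]. We have not found the bound (9), or its use in Lemma 4, in earlier work.

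## V. Convergence

For each of the three methods, it remains to check condition (10).

### A. Vanilla Policy Gradient

The update is
$$K_{i+1}=K_i-\eta\nabla J(K_i).\tag{12}$$

**Definition 1.** A gain $K\in\mathbb K$ is called $\epsilon$-stationary when $\|\nabla J(K)\|_F\le\epsilon$.

**Theorem 1.** Let $K_0\in\mathbb K$, $\alpha=J(K_0)$, and $0<\eta\le1/L$. For every $i$, the iterates (12) satisfy $[K_i,K_{i+1}]\subseteq\mathbb K_\alpha$ and
$$J(K_{i+1})\le J(K_i)-\frac\eta2\|\nabla J(K_i)\|_F^2.\tag{13}$$
Moreover, $\nabla J(K_i)\to0$, and for each $\epsilon>0$, some $K_i$ with $i\le2\alpha/(\eta\epsilon^2)$ is $\epsilon$-stationary. If $C$ is invertible and $\epsilon_J>0$, then $J(K_N)-J_s^\star\le\epsilon_J$ whenever
$$N\ge\frac{\|\Sigma_{K^\star}\|}{2\eta\mu^2\sigma_{\min}(C)^2\sigma_{\min}(R)}\log\frac{J(K_0)-J_s^\star}{\epsilon_J}.$$

*Proof.* The step $\Delta=-\eta\nabla J(K_i)$ satisfies (10), because
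$$L\|\Delta\|^2\le L\eta^2\|\nabla J(K_i)\|_F^2\le\eta\|\nabla J(K_i)\|_F^2=g.$$
Lemma 4 and induction give the inclusion and (13). Summing (13) yields $\sum_i\|\nabla J(K_i)\|_F^2\le2\alpha/\eta$. Hence the gradients tend to zero, and at most $2\alpha/(\eta\epsilon^2)$ iterates fail to be $\epsilon$-stationary.

If $C$ is invertible, then $\|\nabla J(K)\|_F\ge2\mu\sigma_{\min}(C)\|E_K\|_F$ by (4). Combining this with (13) and Lemma 5 gives
$$J(K_{i+1})-J_s^\star\le(1-\kappa)\big(J(K_i)-J_s^\star\big),\qquad\kappa=\frac{2\eta\mu^2\sigma_{\min}(C)^2\sigma_{\min}(R)}{\|\Sigma_{K^\star}\|}.$$
The last claim follows from $1-\kappa\le e^{-\kappa}$. ∎

This completes the proof of the main theorem. Near a nondegenerate local minimum, the gains themselves converge linearly. In the next statement, $M$ is the constant of [6, Lemma 7], recalled in (15).

**Theorem 2.** Let $B\ne0$, and let $K^\#$ be a local minimum at which the Hessian of $J$ has least eigenvalue $l>0$. Suppose that $r_0=\|K_0-K^\#\|_F<\bar r=2l/M$, and that $\mathbb K_\alpha$ contains the closed Frobenius ball of radius $r_0$ about $K^\#$. For $0<\eta\le1/L$, the iterates (12) satisfy
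$$\|K_i-K^\#\|_F\le\frac{\bar rr_0}{\bar r-r_0}\,(1+\eta l)^{-i}.$$

The proof is in the Appendix. The distance condition in [6, Theorem 2] places a ball of the larger radius $\bar rr_0/(\bar r-r_0)$ inside $\mathbb K_\alpha$, so it implies the condition used here.

### B. Natural Policy Gradient

Let $\mathcal L_K=C\Sigma_KC^\top$, so that $\mathcal L_K\succeq\mu\sigma_{\min}(C)^2I$. The update is
$$K_{i+1}=K_i-\eta U_i,\qquad U_i=\nabla J(K_i)\mathcal L_{K_i}^{-1}.$$

**Theorem 3.** Let $K_0\in\mathbb K$, $\alpha=J(K_0)$, $c=\mu\sigma_{\min}(C)^2$, and $0<\eta\le c/L$. Then every segment $[K_i,K_{i+1}]$ lies in $\mathbb K_\alpha$, the cost is nonincreasing, and $\|U_i\|_F\le\epsilon$ for some $i\le2\alpha/(\eta c\epsilon^2)$. If $C$ is invertible, then $J(K_N)-J_s^\star\le\epsilon_J$ whenever
$$N\ge\frac{\|\Sigma_{K^\star}\|}{2\eta\mu\sigma_{\min}(R)}\log\frac{J(K_0)-J_s^\star}{\epsilon_J}.$$

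*Proof.* We have $\langle\nabla J(K_i),U_i\rangle=\|U_i\mathcal L_{K_i}^{1/2}\|_F^2\ge c\|U_i\|_F^2$. Thus $\Delta=-\eta U_i$ satisfies (10). Lemma 4 gives the inclusion and
$$J(K_i)-J(K_{i+1})\ge\frac\eta2\langle\nabla J(K_i),U_i\rangle\ge\frac{\eta c}{2}\|U_i\|_F^2.\tag{14}$$
Summing (14) gives the first iteration count. If $C$ is invertible, then $U_i=2E_{K_i}C^{-1}$ and
$$\langle\nabla J(K_i),U_i\rangle=4\,\mathrm{Tr}(\Sigma_{K_i}E_{K_i}^\top E_{K_i})\ge4\mu\|E_{K_i}\|_F^2.$$
By (14) and Lemma 5, the optimality gap contracts as in Theorem 1, now with $\kappa=2\eta\mu\sigma_{\min}(R)/\|\Sigma_{K^\star}\|$. ∎

### C. Gauss-Newton Policy Gradient

The update is
$$K_{i+1}=K_i-\eta U_i,\qquad U_i=H_{K_i}^{-1}\nabla J(K_i)\mathcal L_{K_i}^{-1}.$$

**Theorem 4.** Let $K_0\in\mathbb K$, $\alpha=J(K_0)$, $c=\mu\sigma_{\min}(R)\sigma_{\min}(C)^2$, and $0<\eta\le c/L$. Then every segment $[K_i,K_{i+1}]$ lies in $\mathbb K_\alpha$, the cost is nonincreasing, and $\|U_i\|_F\le\epsilon$ for some $i\le2\alpha/(\eta c\epsilon^2)$. If $C$ is invertible, then $J(K_N)-J_s^\star\le\epsilon_J$ whenever
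$$N\ge\frac{\|\Sigma_{K^\star}\|}{2\eta\mu}\log\frac{J(K_0)-J_s^\star}{\epsilon_J}.$$

*Proof.* Here $\langle\nabla J(K_i),U_i\rangle=\|H_{K_i}^{1/2}U_i\mathcal L_{K_i}^{1/2}\|_F^2\ge c\|U_i\|_F^2$. The inclusion, inequality (14), and the first count follow as before. If $C$ is invertible, then $U_i=2H_{K_i}^{-1}E_{K_i}C^{-1}$ and
$$\langle\nabla J(K_i),U_i\rangle=4\,\mathrm{Tr}(\Sigma_{K_i}E_{K_i}^\top H_{K_i}^{-1}E_{K_i})\ge4\mu\,\mathrm{Tr}(E_{K_i}^\top H_{K_i}^{-1}E_{K_i}).$$
By (14) and Lemma 5, the gap contracts with $\kappa=2\eta\mu/\|\Sigma_{K^\star}\|$. ∎

## VI. Conclusion

We have reproved the convergence theorems of Duan *et al.* for discrete-time SOF with their original constants. The current value matrix certifies that the next gain is stabilizing. Its first-order correction has a quadratically small Bellman residual, which gives a linear inequality for the next cost. Stability, monotonicity, and the iteration counts for reaching a stationary point follow from these two facts for all three methods.

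## Appendix: Proof of Theorem 2

Let $\gamma=\sup_{K\in\mathbb K_\alpha}\|\mathcal A_K\|$, which is at most $\sqrt{p/q}$ by (2) and (5). In our notation, the constants of [6, Lemma 7] are
$$\psi=\frac{\sqrt{p\|R\|+p^2\|B\|^2}+p\|A\|\|B\|}{\sigma_{\min}(R)},\qquad\zeta_2=\frac2q\big(pb\gamma+\psi\|R\|\|C\|\big),$$
$$M=\frac{4\alpha pb\sqrt{md}}{q}\left[\Big(\zeta+\frac{\zeta_2}{2}\Big)b+\frac{3h+pb\gamma(3\zeta+2\zeta_2)}{q}\right].\tag{15}$$
By (2) and Cramer's rule, $P_K$ and $J$ are rational and smooth on $\mathbb K$. We use Banach's theorem [13]: a symmetric trilinear form $\Phi$ on a Euclidean space satisfies
$$\sup_{|x|=|y|=|z|=1}|\Phi(x,y,z)|=\sup_{|z|=1}|\Phi(z,z,z)|.$$
In Steps 1 and 2, fix $K\in\mathbb K_\alpha$ and a step $\Delta$ with $\|\Delta\|_F=1$.

*Step 1: A second bound on $W$.* Put $a=\|R\|\|C\|^2$, so that $h=a+pb^2$. Since $\mathcal A_K^\top P_K\mathcal A_K\preceq P_K\preceq pI$, we have
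$$\|P_K\mathcal A_K\|\le p\min\{1,\gamma\}\le\tfrac13p(1+2\gamma).$$
The definition of $E_K$ and the bound $x^\top Q_Kx\ge q|x|^2+|KCx|_R^2$ then give
$$|x^\top Sx|\le2\sqrt a\,|x|\,|KCx|_R+\tfrac23pb(1+2\gamma)|x|^2\le\frac{\sqrt{aq}+\frac23pb+\frac43pb\gamma}{q}\;x^\top Q_Kx.$$
By $q\le p$ and the Cauchy–Schwarz inequality,
$$\sqrt{aq}+\tfrac23pb\le\tfrac{\sqrt{13}}{3}\sqrt{ph}\le\tfrac43\psi\|R\|\|C\|.$$
Hence $\pm S\preceq\frac23\zeta_2Q_K$, and so $\pm W\preceq\frac23\zeta_2P_K$. Together with Lemma 2, this gives $\|W\|\le p\xi$, where $\xi=\min\{\zeta,\frac23\zeta_2\}$.

*Step 2: The third derivative.* Let $F=BD$, so that $\|F\|\le b$. Comparing powers of $t$ in (2) gives $P_{K+t\Delta}=P_K+tW+t^2W_2+t^3W_3+O(t^4)$, with
$$\begin{aligned}
W_2-\mathcal A_K^\top W_2\mathcal A_K&=D^\top H_KD-F^\top W\mathcal A_K-\mathcal A_K^\top WF,\\
W_3-\mathcal A_K^\top W_3\mathcal A_K&=F^\top WF-F^\top W_2\mathcal A_K-\mathcal A_K^\top W_2F.
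\end{aligned}$$
Because $\sum_j(\mathcal A_K^\top)^j\mathcal A_K^j\preceq P_K/q$, the first equation gives $\|W_2\|\le\frac pq(h+2pb\gamma\xi)$.

Take the inner product of the second equation with $\Sigma_K$. Its left side becomes $\mathrm{Tr}(W_3X_0)=\frac16\nabla^3J(K)[\Delta,\Delta,\Delta]$. On its right side, use the Cauchy–Schwarz inequality and $\|\mathcal A_K\Sigma_K^{1/2}\|_F^2\le\mathrm{Tr}(\Sigma_K)\le\alpha/q$. This yields
$$|\nabla^3J(K)[\Delta,\Delta,\Delta]|\le\frac{6\alpha}{q}\big(b^2\|W\|+2b\|W_2\|\big)\le\frac{4\alpha pb}{q}\left[\frac32b\xi+\frac{3h+6pb\gamma\xi}{q}\right]\le M.$$
The last inequality uses $\zeta\ge\xi$ and $\zeta_2\ge\frac32\xi$. By Banach's theorem, the trilinear form $\nabla^3J(K)$ has norm at most $M$ throughout $\mathbb K_\alpha$.

*Step 3: The iteration.* We follow Nesterov [14, Theorem 1.2.4]. Letting $\Delta\to0$ in (9) shows that the eigenvalues of the Hessian at $K^\#$ are at most $L$. They therefore lie in $[l,L]$, and $\theta=\eta l\le1$.

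Put $r_i=\|K_i-K^\#\|_F$ and $s_i=r_i/\bar r$. If $r_i\le r_0$, then $[K^\#,K_i]\subseteq\mathbb K_\alpha$. Taylor's formula for $\nabla J$ at $K^\#$ and Step 2 give $r_{i+1}\le(1-\theta)r_i+\frac12\eta Mr_i^2$, that is,
$$s_{i+1}\le s_i(1-\theta+\theta s_i)\le s_i.$$
By induction, all iterates stay in the ball. The same inequality gives $1-s_{i+1}\ge(1-s_i)(1+\theta s_i)$, and hence
$$\frac{s_{i+1}}{1-s_{i+1}}\le\Big(1-\frac{\theta}{1+\theta s_i}\Big)\frac{s_i}{1-s_i}\le\frac1{1+\theta}\cdot\frac{s_i}{1-s_i}.$$
Iterating this bound and using $r_i\le\bar rs_i/(1-s_i)$ proves the theorem. ∎
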